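# Global Optimization via a Branching Difference-of-Convex Algorithm: Smoothed Complexity and High-order Moment Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mean-Variance-Skewness-Kurtosis (MVSK) portfolio model, like every smooth problem over a compact convex set $K$, can be written as a Difference-of-Convex (DC) program with concave part $-\frac\rho2\|x\|^2$. The DC algorithm (DCA) computes critical points of such programs. We ask how many convex subproblems are needed to reach a *global* minimum when the linear term carries a Gaussian error of size $\sigma$. The answer is governed by the Wills functional $W$ of $(\rho/\sigma)K$, rather than by the dimension. First, we propose a Branching-DCA that finds a global $\varepsilon$-minimizer with $(2W)^{O(1)}\log(1/\varepsilon)\log\log(1/\varepsilon)$ subproblems. Second, we prove that for every $K$ with $W$ above an absolute constant, every randomized black-box method needs $\Omega(W^{1/20}\log(1/\varepsilon))$ queries as $\varepsilon\to0$. Over any closed convex subset of the simplex in $\mathbb R^n$, and for fixed $\rho/\sigma$, we have $W=n^{o(1)}$. Finally, we show that MVSK is NP-hard for every preference vector outside the known convex range, and that sampling error in the mean returns can supply the required perturbation.

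**MSC classification.** Primary: 90C26, 90C60; secondary: 91G10, 52A39.

## 1. Introduction

Markowitz [1] ranks portfolios by the mean and variance of their returns. An investor who also cares about asymmetry and heavy tails adds the third and fourth moments. The resulting MVSK model asks for the minimum of a quartic polynomial over the simplex, and convexity may be lost.

Niu, Wang, Le Thi and Pham Dinh [2] solve this model by DCA [3], using sums-of-squares decompositions and a line search. They set global optimization aside on grounds of NP-hardness, while observing that a displaced iterate can reach a better local minimum. Later algorithms [4, 5] handle much larger instances, but their guarantees for nonconvex instances concern stationarity. The same is true of the perturbed DCA in [6]. Steenkamp [7] identified preferences for which MVSK is convex.

Worst-case global guarantees are expensive in the accuracy or in the dimension. Fixed-degree polynomials of bounded range can be minimized in time $n^{O(1/\varepsilon)}$ over the simplex [8], and in time $n^{O(\log n/\varepsilon^2)}$ over its polyhedral subsets [9]. Covering and cutting-plane methods use of the order of $\varepsilon^{-d/2}$ subproblems, where $d$ is the rank of the component being approximated [10, 11].

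Mean returns, however, are estimated from data. This suggests a smoothed analysis [12] in which only the linear term is random. Related results concern low-rank quasi-concave minimization [13], random quadratic perturbations [14], and fully random quadratic programs on the simplex [15]. Closest to our question are two facts. A generic linear term gives semialgebraic programs quadratic growth [16], and quadratic growth gives linear convergence of partitioning methods for smooth objectives [17]. The constant obtained in that way is exponential in the dimension and depends on an unquantified growth modulus.

The contributions of this paper are:

(i) a global version of DCA whose number of subproblems has no explicit dependence on the dimension (Theorem 6);

(ii) a lower bound, valid for each feasible set and noise level separately, which matches it up to the power of $W$ and a factor $\log\log(1/\varepsilon)$ (Theorem 8);

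(iii) a worst-case dichotomy and a global complexity bound for MVSK (Proposition 1 and Theorem 9).

Several ingredients are borrowed. The properties of the Wills functional in Lemma 2 are known [18, 19, 20]. Branching with selection is an old principle [17, 21]. The segment argument in Lemma 3 is the usual localization step of constrained least squares, cf. [22]. Hiding wells is a classical way to prove oracle lower bounds [23], and the density used in Lemma 7 is studied in [24]. To our knowledge, the new steps are the self-calibrated branching, the control of near-optimal sets at all scales, and the construction of hard instances by optimal transport.

Section 2 describes the model and Section 3 collects preliminaries. The algorithm is given in Section 4, the lower bound in Section 5, and the application to MVSK in Section 6. Proofs are in the appendices. The letters $c,C$ denote positive absolute constants, except that $c=(c_1,\dots,c_4)$ is the preference vector when MVSK is discussed.

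## 2. High-order moment portfolio model

Let $R_1,\dots,R_T\in\mathbb R^n$ be observed returns with sample mean $\mu$. Put
$$a_t=R_t-\mu,\qquad \Sigma=\frac1T\sum_t a_ta_t^\top,\qquad m_k(x)=\frac1T\sum_t\langle a_t,x\rangle^k .$$
Let $\Omega$ be the standard simplex, and let $\mathcal C\subset\Omega$ be nonempty, closed and convex. For preferences $c\ge0$ with $c_1,c_4>0$, the model is
$$\min\{F(x):=-c_1\langle\mu,x\rangle+c_2m_2(x)-c_3m_3(x)+c_4m_4(x):x\in\mathcal C\}.\tag{MVSK}$$
Define
$$s_0=\frac{c_3}{4c_4},\qquad \delta=\frac{3c_3^2}{8c_4}-c_2 .$$

**Proposition 1 (Decomposition and dichotomy).**

(i) (DC decomposition) We have $F=G-\delta m_2$, where
$$G(x)=-c_1\langle\mu,x\rangle+\frac{c_4}{T}\sum_t(\langle a_t,x\rangle-s_0)^4-c_4s_0^4$$
is convex. In particular, $F$ is convex if $\delta\le0$.

(ii) (hardness) For every fixed rational $c$ with $\delta>0$, it is NP-hard to approximate $\min_\Omega F$ within an inverse polynomial additive error, even for bounded returns.

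The convexity condition is due to [7]. The proof is in Appendix A. By (i), all the nonconvexity of MVSK can be placed in one quadratic form. We now study such programs in general.

## 3. Preliminaries on DCA and the Wills functional

### 3.1. Tilted DC program and DCA

Let $K\subset\mathbb R^n$ be compact and convex. Let $g$ be closed, proper and convex with $\operatorname{dom}g\subset K$, and let $\rho>0$. Consider
$$f^*=\min\Big\{f(x):=g(x)-\frac\rho2\|x\|^2-\langle\xi,x\rangle:x\in\mathbb R^n\Big\}.\tag{P}$$
This is the proximal DC decomposition. It covers every $C^2$ objective on $K$ with Hessian $\succeq-\rho I$. It also covers every DC program on $K$ whose subtracted component has a $\rho$-Lipschitz gradient. No smoothness of $g$ is assumed.

In the smoothed model, $g$ is arbitrary and the *tilt* $\xi\sim N(0,\sigma^2I)$ is drawn afterwards. The task is to find an *$\varepsilon$-minimizer* of the tilted problem, that is, a point with $f(x)\le f^*+\varepsilon$.

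One DCA step from $y$ solves the convex subproblem
$$X(y)\in\operatorname*{argmin}_x\{g(x)-\langle\xi+\rho y,x\rangle\}.$$
It also gives the value
$$M(y)=\min_x\Big\{f(x)+\frac\rho2\|x-y\|^2\Big\},$$
which is attained at $X(y)$. We count these subproblems and assume that they are solved exactly.

### 3.2. The Wills functional

Let $\gamma_t$ be the density of $N(0,t^2I)$, and let $\zeta$ denote a standard Gaussian vector. For a nonempty compact set $A$, define
$$w(A)=\mathbb E\max_{x\in A}\langle\zeta,x\rangle,\qquad W(A)=\int_{\mathbb R^n}\max_{x\in A}\gamma_1(y-x)\,dy .$$
These are the Gaussian width and the Wills functional of $A$. The latter is at least $1$, monotone, translation invariant and independent of the ambient space. For convex $A$, it is the sum of the intrinsic volumes of $A/\sqrt{2\pi}$.

**Lemma 2.**

(i) If $A$ lies in a ball of radius $r$, then $w(A)-r^2/2\le\log W(A)\le w(A)$.

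(ii) The function $t\mapsto\log W(tK)$ is concave and nondecreasing on $[0,\infty)$, and vanishes at $0$. Hence $W(tK)\le W(K)^t$ for $t\ge1$.

(iii) If $A$ contains $m$ points with mutual distances at least $\sqrt{8\log m}$, then $W(A)\ge m/2$.

Appendix B recalls the proof. From now on,
$$\boxed{W:=W\big((\rho/\sigma)K\big).}$$
Multiplying $x$ by $\rho/\sigma$ and $f$ by $\rho/\sigma^2$ reduces (P) to the case $\rho=\sigma=1$, in which $W=W(K)$.

## 4. DC branching technique

In Sections 4.1 and 4.2 we divide $f$ and $\varepsilon$ by $\rho$, so that $\rho=1$. Fix a global minimizer $x^*$.

### 4.1. Choosing the size of a perturbation

Suppose that a point $z$ lies within distance $r$ of $x^*$. Covering this ball by balls of radius $r/2$ takes at least $2^n$ points. We instead apply DCA at random points $z+u\zeta$, and choose $u$ by a test. Put
$$\psi_z(v)=M(z+v)-\tfrac12\|v\|^2=\min_x\big\{f(x)+\tfrac12\|x-z\|^2-\langle v,x-z\rangle\big\}.$$
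Given an upper bound $U\ge f^*$, we say that $\zeta$ *passes at $(z,t)$* if
$$\min\{\psi_z(t\zeta),\psi_z(-t\zeta)\}\ge U-r^2.\tag{1}$$
This test costs two subproblems. Let $\pi(z,t)$ be the probability that $\zeta$ passes.

**Lemma 3 (Contraction property).** Suppose that $\|z-x^*\|\le r$ and $\pi(z,t)\ge1/2$, and put $u=t/128$. With probability at least $\frac12e^{-r^2/(2u^2)}$, the point $x'=X(z+u\zeta)$ satisfies
$$\|x'-x^*\|\le r/4,\qquad f(x')\le f^*+r^2/32 .$$

### 4.2. Branching-DCA

**Algorithm 1 (Branching-DCA).**

*Input:* a point $x^0\in K$, a bound $R>0$ on the diameter of $K$, an accuracy $\varepsilon>0$, and $p\in(0,1)$.

Let $J\ge1$ be the least integer with $4^{-J}R^2\le2\varepsilon$. Set $k=\lceil\log(3J/p)\rceil$ and $S=\{x^0\}$. For $j=0,\dots,J-1$, set $r=2^{-j}R$ and perform the following steps.

1. *Bound.* Compute $X(z)$ for all $z\in S$, and set $U=\min_{z\in S}M(z)$.
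2. *Calibrate.* For each $z\in S$, try $t=2^{-i}r$ for $i=0,1,\dots$. At trial $i$, draw $\lceil32(k+i+\log|S|)\rceil$ Gaussian vectors. At the first trial where at least three quarters pass, set $u_z=t/128$.
3. *Branch.* For each $z\in S$, compute $X(z+u_z\zeta)$ for $\lceil2k\,e^{r^2/(2u_z^2)}\rceil$ new Gaussian vectors.
4. *Select.* Among the points computed in steps 1 and 3, keep those with $f\le U+r^2/2$. Replace $S$ by a maximal subset of them with mutual distances at least $r/4$.

*Output:* the best of the points $X(z)$, $z\in S$.

The algorithm uses neither $\sigma$ nor $W$, and it commutes with the rescaling in Section 3.2.

### 4.3. Convergence analysis

With $\rho=1$ and $\beta=1024$, define
$$Z_t=\int\max_{x}\Big[\gamma_t(y-x)\exp\Big(-\frac{f(x)-f^*}{\beta t^2}\Big)\Big]dy,\qquad \Lambda=\sup_{\tau>0}\ \inf_{\tau/2\le t\le\tau}Z_t .$$
Here $Z_t\ge1$ measures the size of the near-optimal set at resolution $t$. The number $\Lambda$ serves as a global condition number.

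**Proposition 4.** Fix any $g$ and $\xi$. Algorithm 1 terminates almost surely. With probability at least $1-p$, it returns an $\varepsilon$-minimizer after at most $(2\Lambda)^CkJ$ subproblems.

**Theorem 5 (Near-optimal sets are small at all scales).** Let $\rho=\sigma=1$. For every $g$ and every $q\in(0,1)$, we have $\Lambda\le(2W/q)^C$ with probability at least $1-q$ over $\xi$.

Lemma 3 and Proposition 4 are proved in Appendix C, and Theorem 5 in Appendix D. After rescaling, they give the first main result.

**Theorem 6 (Convergence theorem of Branching-DCA).** Let $K,g,\rho,\sigma$ be arbitrary, let $p,q\in(0,1)$, and put $J=\max\{1,\lceil\log_4(\rho R^2/(2\varepsilon))\rceil\}$.

(i) (global optimality) For every $\xi$, Branching-DCA returns an $\varepsilon$-minimizer of (P) with probability at least $1-p$.

(ii) (smoothed complexity) If $\xi\sim N(0,\sigma^2I)$, then with probability at least $1-p-q$ it does so after at most
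$$\boxed{(2W/q)^C\,J\log(3J/p)}$$
convex subproblems.

The remaining arithmetic is polynomial in $n$ and in this number. Polynomial dependence on $1/q$ is the tail form of smoothed complexity used in [25].

Writing $\lambda=\rho/\sigma$, we have the following estimates (see Appendix B).

| Convex set $K$ | $\log W$ |
|---|---|
| any subset of the unit $\ell_1$ ball | $\le\lambda\sqrt{2\log(2n)}$ |
| any subset of the unit Euclidean ball | $\le\lambda\sqrt n$ |
| any set of dimension $d$ and diameter $R$ | $\le d\log(1+\lambda R)$ |
| the simplex, with $\lambda\le\sqrt n$ and $n$ large | $\Theta(\lambda\sqrt{\log n})$ |

In the first row, the number of subproblems is polynomial in $n$ and $\log(1/\varepsilon)$ whenever $\lambda=O(\sqrt{\log n})$.

## 5. Lower bound for every feasible set

We allow an algorithm to know $K,\rho,\sigma,\xi$, and to use randomness and unlimited computation. It accesses $g$ through two kinds of queries:

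- given $\eta$, it receives the least-norm minimizer $x$ of $g-\langle\eta,\cdot\rangle$, together with $g(x)$;
- given $x$, it receives $g(x)$ and the least-norm element of $\partial g(x)$, if there is one.

This model includes DCA with line searches, extrapolation or restarts, as well as first-order methods. Let $N(\varepsilon)$ be the least $N$ for which some algorithm, for every $g$, returns an $\varepsilon$-minimizer within $N$ queries with probability at least $4/5$. The probability is over $\xi$ and the algorithm's own randomness.

The hard instances are built on a convex problem whose solution is very sensitive to the tilt.

**Lemma 7.** Suppose that $K$ has nonempty interior. There are a $C^\infty$ function $V$ with $\nabla V\in K$ and $\nabla^2V\succ0$ everywhere, and a compact set $E$ with $\mathbb P(\zeta\in E)\ge1/3$, such that
$$\det(I+\nabla^2V)\ge W(K)^{1/5}\quad\text{on }E .$$

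**Theorem 8 (The Wills functional determines the complexity).** There are absolute constants $c,C,W_0$ with the following property. For all $K,\rho,\sigma$ with $W\ge W_0$, and all $\varepsilon\le\varepsilon_0(K,\rho,\sigma)$,
$$\boxed{c\,W^{1/20}\log\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ W^C\log\frac1\varepsilon\,\log\log\frac1\varepsilon .}$$

The proofs are in Appendices E and F. For example, on the simplex the factor $\exp(\Theta(\lambda\sqrt{\log n}))$ is both sufficient and necessary when $1\le\lambda\le\sqrt n$ and $n$ is large.

## 6. Branching-DCA for the (MVSK) model

Assume $\delta>0$ and $\Sigma\ne0$, since otherwise the model is convex. Put $B=\Sigma^{1/2}$. By Proposition 1, the concave part of $F$ is $-\delta\|Bx\|^2$. We run Branching-DCA in the variable $Bx$ with $\rho=2\delta$. Each subproblem is the convex quartic program
$$\min\{G(x)-2\delta\langle y,Bx\rangle:x\in\mathcal C\}.\tag{2}$$

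Central moments do not change when all the observations are translated. Gaussian sampling error in the mean therefore acts exactly as a tilt.

**Theorem 9 (Global solution of the sample model).** Suppose that $R_t=R_t'+N_t$. Here $(R_t')$ is an arbitrary random sequence, and the $N_t$ are independent $N(0,\Sigma_0)$ vectors, independent of $(R_t')$, with $\Sigma_0\succ0$. Put
$$s^2=\max_i\Sigma_{ii},\qquad\kappa=\lambda_{\max}(\Sigma_0^{-1}\Sigma),\qquad D=\frac{2\delta s}{c_1}\sqrt{2\kappa T\log n}.$$
Conditionally on the centered returns, with probability at least $1-p-q$, Branching-DCA returns a global $\varepsilon$-minimizer of (MVSK) after at most
$$(2e^D/q)^C\,J\log(3J/p)$$
programs (2), where $J=\max\{1,\lceil\log_4(4\delta s^2/\varepsilon)\rceil\}$.

The proof is in Appendix G. No perturbation is added to the problem being solved. The component $R_t'$ may be skewed, heavy-tailed and serially dependent, and the algorithm does not need $\Sigma_0$.

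For fixed preferences and volatility, with $\kappa=O(1)$ and $T=O(n)$, the factor $e^{CD}$ is $\exp(O(\sqrt{n\log n}))$. It is $n^{o(1)}$ if the preferences are fixed and both $\kappa$ and $s\sqrt T$ stay bounded. The quantity $s\sqrt T$ is the volatility over the whole estimation window. Bounded $\kappa$ should be expected only when $T$ is at least of order $n$.

## 7. Conclusion and perspectives

Under a Gaussian tilt, DCA steps with branching and selection solve (P) globally at an almost linear rate. For every feasible set, the Wills functional determines the cost up to a power.

Three questions remain. (1) Our constant $C$ is very large, so Algorithm 1 is a complexity result and we make no claim of practical speed. The best power of $W$, and the need for the $\log\log$ factor, are open. (2) Theorem 8 concerns black-box methods and does not rule out faster algorithms that exploit the quartic form of MVSK. (3) We do not treat a nonsmooth subtracted component $h$. The natural candidate there is the Wills functional of $\partial h(K)/\sigma$.

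## Appendix A. Proof of Proposition 1

(i) Let $\phi(s)=c_2s^2-c_3s^3+c_4s^4$. Expanding gives
$$\phi(s)=c_4(s-s_0)^4-\delta s^2+4c_4s_0^3s-c_4s_0^4 .$$
Average this identity over $s=\langle a_t,x\rangle$ and use $\sum_ta_t=0$.

(ii) We have $\phi''(s_0)=-2\delta$. Fix a rational $s_1$ with $\phi''(s_1)>0$, and positive integers $k_0,k_1$ with $k_1\phi''(s_1)=2\delta k_0$.

Consider three periods with return vectors $b\mathbf 1+hv$, $b\mathbf 1-hv$ and $-2b\mathbf 1$. They sum to zero, so data made of such triples have $\mu=0$. On $\Omega$, a triple contributes to $TF$ a constant plus
$$\phi''(b)h^2\langle v,x\rangle^2+2c_4h^4\langle v,x\rangle^4 .$$

Take a graph on $n$ vertices with adjacency matrix $A$ and degrees $d_i\ge1$. For each edge $ij$, use $k_1$ triples with $b=s_1$ and $v=e_i+e_j$. For each vertex $i$, use $k_0(d_i-1)$ triples with $b=s_0$ and $v=e_i$. There are $O(n^2)$ triples, and
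$$TF(x)=\text{const}+2\delta k_0h^2\big[x^\top(I+A)x+O(h^2n^2)\big].$$
By the Motzkin–Straus theorem [26], $\min_\Omega x^\top(I+A)x=1/\alpha$, where $\alpha$ is the stability number. Distinct values of $1/\alpha$ differ by at least $n^{-2}$. If $h$ is a small constant multiple of $n^{-2}$, an inverse polynomial approximation of $\min F$ therefore determines $\alpha$. ∎

## Appendix B. Proof of Lemma 2

(i) For any $z$, the substitution $y=z+\zeta$ gives
$$W(A)=\mathbb E\exp\max_{x\in A}\big\{\langle\zeta,x-z\rangle-\tfrac12\|x-z\|^2\big\}.$$
Jensen's inequality, with $z$ the center of the ball, gives the lower bound. The upper bound is McMullen's inequality; see [18].

(ii) The function $(t,y)\mapsto\operatorname{dist}(y,tK)^2$ is convex for $t\ge0$. By Prékopa's theorem, $t\mapsto W(tK)$ is log-concave. Its logarithm vanishes at $0$ and is nonnegative on $[0,\infty)$, so it is nondecreasing.

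(iii) For each of the points $x_i$, integrate $\gamma_1(y-x_i)$ over its Voronoi cell. If the mutual distances are at least $\ell=\sqrt{8\log m}$, each integral is at least $1-\frac m2e^{-\ell^2/8}=\frac12$. ∎

*The table.* The first two rows follow from (i). For the third, enclose $K$ in a $d$-dimensional cube of side $R$, which gives $W\le(1+\lambda R/\sqrt{2\pi})^d$. For the lower bound in the last row, split the coordinates into $m=\lceil\lambda\rceil$ nearly equal blocks. The points with mass $1/m$ on one coordinate of each block have norm $m^{-1/2}$ and form a set of width at least $c\sqrt{\log n}$. By (i), $\log W\ge c\lambda\sqrt{\log n}-\lambda/2$.

## Appendix C. Proofs of Lemma 3 and Proposition 4

**Proof of Lemma 3.** Put $b=r^2/32$ and
$$Q(x)=f(x)-f^*+\tfrac12\|x-x^*\|^2 .$$
This function is convex and $Q(x^*)=0$. The inequality $Q(x')\le b$ implies both conclusions of the lemma. We first show that
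$$\boxed{\zeta\text{ passes at }(z,t)\ \Longrightarrow\ Q\big(X(x^*+u\zeta)\big)\le b.}\tag{3}$$

Let $x_1=X(x^*+u\zeta)$. Comparing $x_1$ with $x^*$ in the subproblem gives $Q(x_1)\le u\langle\zeta,x_1-x^*\rangle$. Suppose that $Q(x_1)>b$, and set
$$x_2=x^*+\frac{b}{Q(x_1)}(x_1-x^*).$$
Then $Q(x_2)\le b$ and $u\langle\zeta,x_2-x^*\rangle\ge b$. In particular, $\|x_2-z\|\le5r/4$. Use $x_2$ in the definition of $\psi_z(t\zeta)$ and $x^*$ in that of $\psi_z(-t\zeta)$. This gives
$$\psi_z(t\zeta)+\psi_z(-t\zeta)\le2f^*+b+25b+16b-128b<2f^*-2r^2,$$
which contradicts (1). Thus (3) holds.

The set $\mathcal G$ of passing vectors is symmetric. With $h=(z-x^*)/u$, we have $z+u\zeta=x^*+u(\zeta+h)$ and
$$\mathbb P(\zeta+h\in\mathcal G)=e^{-\|h\|^2/2}\,\mathbb E\big[1_{\mathcal G}(\zeta)\cosh\langle h,\zeta\rangle\big]\ge\tfrac12e^{-r^2/(2u^2)} .$$
Applying (3) to $\zeta+h$ finishes the proof. ∎

**Proof of Proposition 4.** The function $\psi_z$ is finite and concave, and $\psi_z(0)\ge U$. Hence $\pi(z,t)$ increases to $1$ as $t$ decreases to $0$, and every calibration ends almost surely.

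▷ *Errors.* Call a trial *wrong* if it accepts when $\pi<1/2$, or rejects when $\pi\ge7/8$. By Hoeffding's inequality, trial $i$ at a given $z$ is wrong with probability at most $e^{-k-i}/|S|$. So a stage contains a wrong trial with probability at most $2e^{-k}$.

▷ *Correctness.* Suppose that $\operatorname{dist}(x^*,S)\le r$ at the start of a stage, as is true initially. Then
$$f^*\le U\le f^*+r^2/2.\tag{4}$$
If no trial is wrong, Lemma 3 applies to the point of $S$ nearest to $x^*$. Step 3 then produces a point $x'$ as in that lemma, except with probability at most $e^{-k}$. This point passes the value threshold in step 4, so the new set $S$ is within $r/2$ of $x^*$.

Hence, with probability at least $1-3Je^{-k}\ge1-p$, no trial is wrong and the distance bound holds at all stages. On this event the output has value at most $f^*+4^{-J}R^2/2\le f^*+\varepsilon$. We bound the cost on the same event, assuming $\Lambda<\infty$.

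▷ *Population.* Suppose that step 4 selects a set $S'$ of $m\ge2$ points. By (4), they satisfy $f\le f^*+r^2$. Let $\tau^2=r^2/(128\log m)$. For every $t\in[\tau/2,\tau]$, Lemma 2(iii) gives
$$Z_t\ge e^{-r^2/(\beta t^2)}\,W(S'/t)\ge m^{-1/2}\cdot\frac m2 .$$
Therefore $m\le4\Lambda^2$.

▷ *Perturbation size.* For every $z$,
$$\mathbb E\exp\frac{f^*-\psi_z(t\zeta)}{t^2}=(2\pi t^2)^{-n/2}\int\exp\frac{f^*-M(y)}{t^2}\,dy\le Z_t .$$
By (4) and Markov's inequality,
$$1-\pi(z,t)\le2Z_te^{-r^2/(2t^2)} .$$
Now let $\tau^2=r^2/(2\log(32\Lambda))$. Some $t\in[\tau/2,\tau]$ has $Z_t\le2\Lambda$, and hence $\pi(z,t)\ge7/8$. By monotonicity, $\pi(z,t)\ge7/8$ for all $t\le\tau/2$. The accepted value of $t$ thus exceeds $\tau/4$, so that
$$r^2/t^2\le32\log(32\Lambda).$$
Each $z$ therefore costs at most $(2\Lambda)^Ck$ subproblems. Multiplying by the population size and the number of stages proves the claim. ∎

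## Appendix D. Proof of Theorem 5

Write $f_\xi=f_0-\langle\xi,\cdot\rangle$ and $Z_t(\xi)$ to show the dependence on the tilt.

▷ *Localization.* Put $\ell^2=8\log(3W)$. By Lemma 2(iii), $K$ cannot contain $\lfloor2W\rfloor+1$ points with mutual distances at least $\ell$. So it is covered by at most $2W$ sets $K_i$, each the intersection of $K$ with a closed ball of radius $\ell$. Discard those that miss $\operatorname{dom}g$.

Define $Z_t^i(\xi)$ like $Z_t(\xi)$, but for the restriction of $f_\xi$ to $K_i$ and with its own minimum. That minimum is at least $f^*$, so $Z_t\le\sum_iZ_t^i$.

Let $b_i(\xi)=\max_{x,x'\in K_i}\langle\xi,x-x'\rangle$. By Lemma 2(i), $\mathbb Eb_i=2w(K_i)\le2\log W+\ell^2$. Since $b_i$ is $2\ell$-Lipschitz, Gaussian concentration gives
$$\mathbb Ee^{b_i}\le W^2e^{3\ell^2}\le(3W)^{26}.$$
Thus, with probability at least $1-q/2$,
$$\max_ie^{b_i(\xi)}\le L_1:=2(3W)^{27}/q.\tag{5}$$

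▷ *A change of variables.* Let $x_i(\eta)$ minimize the strongly convex function $f_0(x)+\frac\beta2\|x\|^2-\langle\eta,x\rangle$ over $K_i$. Put
$$P_i(\eta)=\eta-\beta x_i(\eta).$$
This map does not depend on $\xi$. The maximum in the definition of $Z_t^i(\xi)$ is attained at $x_i(\xi+\beta y)$. Bound the exponential factor at this point by $1$, and substitute $\eta=\xi+\beta y$. We obtain
$$\boxed{Z_t^i(\xi)\le\int\gamma_{\beta t}\big(P_i(\eta)-\xi\big)\,d\eta .}\tag{6}$$
Moreover, $\|P_i(\eta)\|\ge\operatorname{dist}(\eta,\beta K)$. Hence
$$\int\gamma_1(P_i(\eta))\,d\eta\le W(\beta K)\le W^\beta.\tag{7}$$

▷ *A semigroup.* For $s>0$, put $\theta_s=\sqrt{1-e^{-2s}}$ and
$$Y_s(\xi)=\sum_i\int\gamma_{\theta_s}\big(P_i(\eta)-e^{-s}\xi\big)\,d\eta .$$
Let $\mathcal U_h\varphi(\xi)=\mathbb E\varphi(e^{-h}\xi+\theta_h\zeta)$ be the Ornstein–Uhlenbeck operator, which preserves the standard Gaussian measure. Convolution of Gaussians and (7) give
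$$\mathcal U_hY_s=Y_{s+h},\qquad\mathbb EY_s(\xi)\le2W^{\beta+1}.$$

Replacing $\xi$ by $e^{-s}\xi$ changes each optimality gap on $K_i$ by at most $(1-e^{-s})b_i\le\theta_s^2b_i$. For $t=\theta_s/\beta$, it follows that $Z_t^i(\xi)\le e^{\beta b_i}Z_t^i(e^{-s}\xi)$. On the event (5), inequality (6) therefore yields
$$Z_{\theta_s/\beta}(\xi)\le L_1^\beta\,Y_s(\xi)\qquad\text{for all }s>0.\tag{8}$$

▷ *All scales at once.* We use Hopf's maximal inequality [27]. It states that if $\mathcal U$ is a Markov operator preserving a probability measure and $\varphi\ge0$, then
$$\mathbb P\Big(\sup_m\frac1m\sum_{j=0}^{m-1}\mathcal U^j\varphi>L\Big)\le\frac{\mathbb E\varphi}{L}.$$
Take $\mathcal U=\mathcal U_h$, $\varphi=Y_h$ and $L=L_2:=4W^{\beta+1}/q$. For each $h$, with probability at least $1-q/2$,
$$\frac1m\sum_{j=1}^mY_{jh}(\xi)\le L_2\qquad\text{for all }m.\tag{9}$$
By the reverse Fatou lemma, with probability at least $1-q/2$, (9) holds for infinitely many $h\in\{1/2,1/4,\dots\}$. Assume this and (5).

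Let $\tau<1/\beta$, and define $\bar s$ by $\theta_{\bar s}=\beta\tau$. Choose $h\le\bar s$ satisfying (9), and let $m=\lfloor\bar s/h\rfloor$. At least half of the times $h,\dots,mh$ lie in $[\bar s/2,\bar s]$, so one such time $s$ has $Y_s\le2L_2$. Since $s\mapsto\theta_s^2$ is increasing, concave and zero at $0$, the number $t=\theta_s/\beta$ lies in $[\tau/2,\tau]$. By (8), $Z_t\le2L_1^\beta L_2$.

For $\tau\ge1/\beta$, we have directly $Z_\tau\le W(K/\tau)\le W^\beta$. Hence $\Lambda\le2L_1^\beta L_2\le(2W/q)^C$. ∎

## Appendix E. Proof of Lemma 7

Write $W=W(K)$, which exceeds $1$, and let $\Pi$ be the projection onto $K$. Consider the probability density
$$\nu(y)=\frac{(2\pi)^{-n/2}}{W}\exp\big(-\tfrac12\operatorname{dist}(y,K)^2\big).$$
The gradient of $-\log\nu$ is $y-\Pi(y)$, which is $1$-Lipschitz.

▷ *Transport.* We use Caffarelli's contraction theorem [28], in the form stated in [29]. If $e^{-\Phi}$ and $e^{-\Psi}$ are smooth probability densities with $\nabla^2\Phi\preceq I\preceq\nabla^2\Psi$, then the $1$-Lipschitz gradient of a convex function pushes the first to the second. By mollifying $-\log\nu$ and applying the Arzelà–Ascoli theorem, we obtain a convex $\varphi$ whose $1$-Lipschitz gradient pushes $\nu$ to $\gamma_1$.

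The conjugate $\varphi^*$ is $1$-strongly convex. It is finite everywhere, because its domain is convex and has full measure. So
$$V_0=\varphi^*-\tfrac12\|\cdot\|^2$$
is a finite convex function. If $\xi\sim\gamma_1$, then $y=\xi+\nabla V_0(\xi)$ has density $\nu$, and $\nabla\varphi(y)=\xi$.

Let $A=\nabla^2V_0(\xi)\succeq0$ be the Alexandrov Hessian. Almost surely $\nabla^2\varphi(y)=(I+A)^{-1}$. The Monge–Ampère equation $\gamma_1(\xi)=\nu(y)\det(I+A)$ also holds almost surely [30, Theorem 4.4]. That is,
$$\log\det(I+A)=\log W+\tfrac12\big(\operatorname{dist}(y,K)^2-\|\xi\|^2\big).\tag{10}$$

▷ *The displacement lies in $K$.* Fix a unit vector $v$. Put $h=\max_{x\in K}\langle v,x\rangle$ and
$$u=\langle v,y-\xi\rangle=\partial_vV_0(\xi)=\langle v,y-\nabla\varphi(y)\rangle .$$
Let $\chi$ be a bounded nondecreasing $C^1$ function with bounded derivative, vanishing exactly on $(-\infty,h]$.

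As a function of $y$, $\chi(u)$ is Lipschitz. Integration by parts against $\nu$ gives
$$\mathbb E\big[\chi(u)\langle v,y-\Pi(y)\rangle\big]=\mathbb E\big[\chi'(u)\,v^\top A(I+A)^{-1}v\big].$$
As a function of $\xi$, $\chi(u)$ is nondecreasing along lines parallel to $v$. The singular part of its derivative on these lines is nonnegative, so Gaussian integration by parts gives
$$\mathbb E\big[\chi(u)\langle v,\xi\rangle\big]\ge\mathbb E\big[\chi'(u)\,v^\top Av\big].$$
Since $A(I+A)^{-1}\preceq A$, subtraction yields $\mathbb E[\chi(u)(u-\langle v,\Pi(y)\rangle)]\le0$. Therefore $\mathbb E[\chi(u)(u-h)]\le0$, which forces $u\le h$ almost surely. Using countably many dense directions $v$, we conclude that
$$\boxed{\nabla V_0\in K\ \text{almost everywhere}.}$$

▷ *The determinant.* It follows that $\operatorname{dist}(y,K)\le\|\xi\|$. By (10), $\log\det(I+A)\le\log W$ almost surely. Next,
$$W(tK)=t^n(2\pi)^{-n/2}\int e^{-t^2\operatorname{dist}(y,K)^2/2}\,dy .$$
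Differentiate the logarithm at $t=1$. Lemma 2(ii) gives
$$n-\mathbb E\operatorname{dist}(y,K)^2\le\log W .$$
Hence (10) yields $\mathbb E\log\det(I+A)\ge\frac12\log W$. Together with the almost sure upper bound, this implies
$$\mathbb P\big(\det(I+A)>W^{1/5}\big)\ge3/8 .$$

▷ *Smoothing.* Let $\omega_\alpha$ be a standard mollifier, and set
$$V(\xi)=(1-\alpha)(V_0*\omega_\alpha)(\xi)+\alpha\log\int_Ke^{\langle\xi,x\rangle}dx .$$
This function is smooth, with gradient in $K$ and positive definite Hessian. As $\alpha\to0$, its Hessian tends to that of $V_0$ almost everywhere. For small $\alpha$, Fatou's lemma shows that $\det(I+\nabla^2V)>W^{1/5}$ on a set of Gaussian measure greater than $1/3$. Take for $E$ a large compact subset of it. ∎

## Appendix F. Proof of Theorem 8

The upper bound is Theorem 6 with $p=q=1/10$. For the lower bound, normalize $\rho=\sigma=1$. We may work in the affine hull of $K$, since components of tilts and queries orthogonal to it carry no information about $g$.

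Take $V$ and $E$ from Lemma 7, and put
$$f_0=V^*,\qquad g_0=f_0+\tfrac12\|\cdot\|^2 .$$
Their domain lies in $K$, and they are smooth on the open set $\mathcal O=\nabla V(\mathbb R^n)$. Fix a compact neighborhood $\mathcal X\subset\mathcal O$ of $\nabla V(E)$. For $\eta\in\mathbb R^n$, let $x_\eta$ minimize $g_0-\langle\eta,\cdot\rangle$, and put
$$d_\eta(x)=g_0(x)-\langle\eta,x\rangle+g_0^*(\eta)\ \ge\ \tfrac12\|x-x_\eta\|^2 .$$

For $\xi\in E$, problem (P) with $g=g_0$ has optimal value $-V(\xi)$ and minimizer $\bar x=\nabla V(\xi)$. Define
$$e(x)=f_0(x)-\langle\xi,x\rangle+V(\xi),\qquad\bar\eta=\xi+\bar x,\qquad H=\nabla^2f_0(\bar x)=\nabla^2V(\xi)^{-1}.$$
Then $x_{\bar\eta}=\bar x$, and $\Delta:=\det(I+H^{-1})\ge W^{1/5}$.

▷ *Volume estimates.* For $a>0$, let $\mu_a$ be the measure on $\mathcal X$ whose density at $x$ is
$$1\big/\operatorname{vol}\{v:v^\top\nabla^2f_0(x)v\le2a\}.$$
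The $O(\cdot)$ terms below may depend on $V,E,\mathcal X,n$. They are uniform in $\xi\in E$ and $\eta$ as $a\to0$.

The set $\{e\le a\}$ lies within $O(\sqrt a)$ of $\bar x$. If it meets $\{d_\eta\le a\}$, then so does $x_\eta$, and $\eta=\nabla g_0(x_\eta)$. In a ball of radius $O(\sqrt a)$ about $\bar x$, Taylor's formula then gives
$$e(x)=\tfrac12\|x-\bar x\|_H^2+O(a^{3/2}),\qquad d_\eta(x)=\tfrac12\|x-x_\eta\|_{H+I}^2+O(a^{3/2}).$$
Replacing these functions by their quadratic parts, and freezing the density at $\bar x$, changes each measure below by $O(\sqrt a)$. With $\theta=1-1/(2n)$, we obtain
$$\mu_a\{e\le\theta a\}\ge2^{-1/2}-O(\sqrt a),\qquad\mu_a\{d_{\bar\eta}\le a\}\le\Delta^{-1/2}+O(\sqrt a).\tag{11}$$

Put $s=\sqrt{n/(2a)}\,\|x_\eta-\bar x\|_{H+I}$. We claim that
$$\mu_a\{e\le a,\ d_\eta\le a<d_{\bar\eta}\}\le\min\Big\{\frac{s}{\sqrt\Delta},\ \frac1{\sqrt\Delta},\ \frac{8\Delta}{s^2}\Big\}+O(\sqrt a).\tag{12}$$
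The middle term is the relative volume of the ellipsoid $\{d_\eta\le a\}$. The first term follows because translating a unit ball by $t$ uncovers at most a fraction $t\sqrt n$ of it.

For the last term, the set lies in two $H$-balls of radius $\sqrt{2a}$, centered at $\bar x$ and $x_\eta$. Two unit balls at distance $t$ intersect in a fraction at most $(1-t^2/4)_+^{n/2}\le e^{-nt^2/8}$ of either. Since $H+I\preceq\Delta H$, here $nt^2\ge s^2/\Delta$. This proves (12).

Let $a_j=4^{-j}a_0$, so that $s$ doubles with $j$. In (12), the indices with $s\le1$ contribute at most $2\Delta^{-1/2}$ in total. Those with $s\ge\Delta$ contribute at most $11/\Delta$. There are at most $1+\log_2\Delta$ other indices. The errors sum to $O(\sqrt{a_0})$. For small enough $a_0$, therefore,
$$\boxed{\sum_{j\ge1}\mu_{a_j}\{e\le a_j,\ d_\eta\le a_j<d_{\bar\eta}\}\le CW^{-1/20}\qquad(\xi\in E,\ \eta\in\mathbb R^n).}\tag{13}$$

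▷ *The random instance.* Let $J$ be the largest integer with $a_J/(2n)>\varepsilon$. For small $\varepsilon$, $J\ge\frac12\log(1/\varepsilon)$. For $j=1,\dots,J$, draw a Poisson process on $\mathcal X$ with intensity $(3/J)\mu_{a_j}$. These processes are independent of each other and of $\xi$.

Call their finitely many points *wells*, and give a well $z$ of the $j$th process the depth $a_z=a_j$. Define $g$ by its conjugate:
$$g^*(\eta)=\max\Big\{g_0^*(\eta),\ \max_z\big[\langle\eta,z\rangle-g_0(z)+a_z\big]\Big\}.\tag{14}$$
Then $g_0-a_0\le g\le g_0$, so $\operatorname{dom}g\subset K$. Also $g(z)\le g_0(z)-a_z$ at each well.

A well is *visible from $\eta$* if $d_\eta(z)\le a_z$. An invisible well does not affect (14) near $\eta$. For small $a_0$, visibility confines $x_\eta$ to a compact subset of $\mathcal O$. So no well is visible from any $\eta$ outside a fixed bounded set.

Fix $\xi\in E$. Call a well

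- *deep* if $e(z)\le\theta a_z$;
- *central* if it is visible from $\bar\eta$;
- *hidden* if $e(z)\le a_z$ and it is not central.

By (11), for small $a_0$ and large $W_0$, there is no deep well with probability at most $e^{-2}$, and there is a central well with probability at most $1/100$.

▷ *What a correct output reveals.* Suppose that there is a deep well and no central well. Then $f^*<-V(\xi)-\varepsilon$, so an $\varepsilon$-minimizer $\hat x$ has $f(\hat x)<-V(\xi)$. Fenchel's inequality gives
$$f(\hat x)\ge\tfrac12\|\hat x\|^2-g^*(\xi+\hat x).$$
On the other hand,
$$\tfrac12\|\hat x\|^2-g_0^*(\xi+\hat x)=-V(\xi)+\min_x\{e(x)+\tfrac12\|x-\hat x\|^2\}\ge-V(\xi).$$
So the maximum in (14) at $\xi+\hat x$ is attained by a well $z$, and $e(z)+\frac12\|z-\hat x\|^2<a_z$. This well is hidden, and it is visible from $\xi+\hat x$.

▷ *What the queries reveal.* Consider an algorithm making at most $N$ queries. Condition on its randomness and on all wells that are not hidden. Let $\tilde g\ge g$ be built from those wells alone, and run the algorithm on $\tilde g$.

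Record the argument of each query of the first kind, each subgradient returned by a query of the second kind, and $\xi+\hat x$ for the output $\hat x$. These are at most $N+1$ vectors, and they are independent of the hidden wells. By (13), a hidden well is visible from one of them with probability at most
$$3C(N+1)\,W^{-1/20}/J.\tag{15}$$

If this does not happen, all the answers for $g$ and $\tilde g$ agree. Indeed, $g^*=\tilde g^*$ near each recorded vector, which settles queries of the first kind.

For a query $x$ of the second kind with returned subgradient $\eta$, we have $x\in\partial\tilde g^*(\eta)=\partial g^*(\eta)$. Hence $g(x)=\tilde g(x)$ and $\eta\in\partial g(x)\subset\partial\tilde g(x)$, so the least-norm subgradient is the same.

If instead $\partial\tilde g(x)=\emptyset$, every maximizing sequence for $\langle\eta,x\rangle-\tilde g^*(\eta)$ tends to infinity, where $g^*=\tilde g^*$. Again $g(x)=\tilde g(x)$, and $\partial g(x)=\emptyset$.

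▷ *Conclusion.* Suppose that (15) is at most $1/10$. For each $\xi\in E$, the algorithm then succeeds with probability at most $e^{-2}+1/100+1/10<1/4$. Averaged over $g$ and $\xi$, it fails with probability at least $\frac13\cdot\frac34=\frac14$. Some fixed $g$ therefore has success probability below $4/5$. Hence $N(\varepsilon)+1\ge cW^{1/20}J$, which gives the lower bound for small $\varepsilon$. ∎

## Appendix G. Proof of Theorem 9

Let $\bar N$ be the mean of the $N_t$. Condition on $(R_t')$ and on $(N_t-\bar N)$. This fixes the $a_t$, and hence $B$, $s$ and $\kappa$. The vector $\bar N$ still has law $N(0,\Sigma_0/T)$.

Since $\Sigma\preceq\kappa\Sigma_0$, we may write
$$\bar N=B\zeta/\sqrt{\kappa T}+N',$$
with $N'$ Gaussian and independent of $\zeta$. Condition also on $N'$. Let $G_0$ be $G$ with $\mu$ replaced by $\mu-B\zeta/\sqrt{\kappa T}$, a vector that is now fixed. Put
$$g(z)=\min\{G_0(x):x\in\mathcal C,\ Bx=z\}.$$
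This function is closed, proper and convex, with domain $K=B\mathcal C$ of diameter at most $2s$.

In the variable $z=Bx$, (MVSK) is exactly (P) with
$$\rho=2\delta,\qquad\sigma=c_1/\sqrt{\kappa T},\qquad\xi=\sigma\zeta .$$
Its subproblems are the programs (2), which depend only on the observed data and also return the corresponding portfolios. Finally, Lemma 2(i) gives
$$\log W\le\frac\rho\sigma\,\mathbb E\max_i(B\zeta)_i\le\frac\rho\sigma\,s\sqrt{2\log n}=D .$$
Apply Theorem 6 and average over the additional conditioning. ∎
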